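# HOW FAR CAN LABEL OPTIMIZATION TAKE LS-SVM TRANSFER LEARNING? A PHASE TRANSITION AT $n=p$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks how small the error of kernel LS-SVM transfer learning can be made by choosing the $n$ training labels freely. We consider $n=O(p)$ samples from centered Gaussian classes in $\mathbb R^p$, with well-conditioned covariances whose traces agree up to $O(\sqrt p)$. The kernel function is smooth, with positive second derivative, at the typical normalized squared distance $\tau$. We determine the logarithm of the smallest error, up to factors bounded in probability, through one cubic equation. For an informative training set and a fixed Gaussian kernel, the best error does not vanish when $\lim n/p<1$, is $e^{-\Theta(\sqrt p)}$ at $n=p$, and is $e^{-\Theta(p)}$ when $\lim n/p>1$. For a kernel with zero slope at $\tau$ and $n\asymp p$, the three exponents are $p^{1/2}$, $p^{2/3}$ and $p$. Whenever the optimal exponent diverges, convex programming attains its order from two additional labeled samples per target class.

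***Index Terms***— Transfer learning, label optimization, kernel methods, random matrix theory, error exponents.

## 1. INTRODUCTION

In transfer learning with the least-squares support vector machine (LS-SVM), the training labels can be treated as free parameters and tuned to prevent negative transfer [2,3]. Doz, Ren, Ovarlez and Couillet [1] apply this idea to classes that differ only in covariance. They select one label per class through a Rayleigh quotient derived from a Gaussian approximation of the score. They conclude that the quality of the source matters much more than its quantity.

The denominator of their quotient has rank one. With three or more classes the quotient is therefore generically unbounded, and the Gaussian approximation cannot identify the best error. Moreover, two samples of the same class need not share a label: individual labels are already optimized in dataset distillation [4]. We thus ask: *what is the smallest error that any choice of labels can achieve?*

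The Gaussian approximation goes back to Liao and Couillet [5] and rests on the linearization of kernel matrices [6,7]. It predicts a vanishing error, without a rate, when the traces are equal and the kernel has zero slope. Kernels of zero or small slope are studied for clustering in [8,9], and the nearly linear behavior of ordinary kernels for classification in [10].

The closest work on optimizing all $n$ weights is by Ghorbani, Mei, Misiakiewicz and Montanari [11]. They compute the limiting optimal *square* risk of random features on centered Gaussian mixtures. Their fixed-point equation contains a fixed positive ridge and is smooth in $n/p$. Our equation (3) is of the same Marčenko–Pastur type, but its ridge can vanish at a rate set by the error exponent itself. A square risk does not determine that exponent, because the relevant tails of the score need not be Gaussian.

Under the assumptions of Section 2.3, we make three contributions: (i) we find the order of the error exponent simultaneously for all label vectors; (ii) we maximize it, which gives a law relating quality and quantity, with a transition at $n=p$ and its critical windows; (iii) we compare this optimum with one label per class, and attain it from data.

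*Notations:* Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\|\mathbf a\|_{\mathbf A}^2=\mathbf a^\mathsf T\mathbf A\mathbf a$. Positive constants $c,C$ depend only on the constants in the assumptions and may change between lines. The relation $U\asymp_PV$ means that $U/V$ and $V/U$ are both $O_P(1)$.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

The columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ are independent. For $a=1,\dots,k$, class $\mathcal C_a$ contains $n_a$ of them, with law $\mathcal N(\mathbf 0,\mathbf C_a)$. Two classes $T_1,T_2$ are the targets, with laws $\mathbb P_1,\mathbb P_2$, and the others are sources. Let $\mathbf J\in\{0,1\}^{n\times k}$ be the class indicator matrix, $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\mathsf T/n$ and $\mathbf P_c=\mathbf J^\mathsf T\mathbf P\mathbf J/n$. With $\boldsymbol\Delta=\mathbf C_{T_2}-\mathbf C_{T_1}$, set

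$$
\delta_a=\frac1p\operatorname{tr}(\mathbf C_a\boldsymbol\Delta),\qquad \mathbf d=\mathbf P\mathbf J\boldsymbol\delta,\qquad q^2=\frac{\|\mathbf d\|^2}{n}.
$$

We call $q$ the *quality* of the training set. It measures how much the training covariances vary in the direction that separates the targets.

### 2.2. Problem statement

Let $\mathbf K=\{f(\|\mathbf x_i-\mathbf x_j\|^2/p)\}_{i,j}$ and $\gamma>0$. For labels $\mathbf y\in\mathbb R^n$, the LS-SVM and its score are given by

$$
\Big(\mathbf K+\frac n\gamma\mathbf I\Big)\boldsymbol\alpha+b\mathbf 1=\mathbf y,\quad \mathbf 1^\mathsf T\boldsymbol\alpha=0,\quad g(\mathbf x)=\sum_i\alpha_if\Big(\frac{\|\mathbf x-\mathbf x_i\|^2}p\Big)+b. \tag{1}
$$

Conditionally on $\mathbf X$, define

$$
P_e(\boldsymbol\alpha)=\inf_{\xi\in\mathbb R}\tfrac12\big[\mathbb P_1(g>\xi)+\mathbb P_2(g\le\xi)\big],\qquad P_e^\star=\inf_{\boldsymbol\alpha\perp\mathbf 1}P_e(\boldsymbol\alpha).
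$$

Every $\boldsymbol\alpha\perp\mathbf 1$ solves (1) for $\mathbf y=(\mathbf K+n\mathbf I/\gamma)\boldsymbol\alpha$. Hence $P_e^\star$ is the smallest error over all labels. It is also a lower bound for every other kernel machine whose weights sum to zero, such as the standard SVM.

### 2.3. Assumptions

- **(A1)** $k$ and $\gamma$ are fixed, $n,p\to\infty$ and $n=O(p)$. The class sizes $n_a\ge0$ are arbitrary.
- **(A2)** For a constant $\tau>0$, the quantities $\|\mathbf C_a\|$, $\|\mathbf C_a^{-1}\|$ and $t_a=(\operatorname{tr}\mathbf C_a-p\tau/2)/\sqrt p$ are bounded.
- **(A3)** The function $f$ may depend on $p$. On a fixed interval $[\tau-2\varepsilon,\tau+2\varepsilon]$, it and its first three derivatives are continuous and uniformly bounded. Also $f(0)=O(1)$ and $\chi:=f''(\tau)\ge c$.

Fixed Gaussian and Laplace kernels satisfy (A3), as does the kernel $f(x)=(x-\tau)^2$ of [1]. We write

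$$
\phi=f'(\tau),\qquad u_i=\frac{\|\mathbf x_i\|^2-p\tau/2}{\sqrt p},\qquad \omega_i=\phi+\frac{\chi u_i}{\sqrt p}.
$$

The $u_i$ are independent, with bounded moments of every order and variances at least $c$.

By Taylor's formula, $\mathbf K$ equals $f(\tau)\mathbf 1\mathbf 1^\mathsf T+\phi(\mathbf u\mathbf 1^\mathsf T+\mathbf 1\mathbf u^\mathsf T)/\sqrt p-2\phi\mathbf X^\mathsf T\mathbf X/p$, up to a diagonal matrix of norm $O_P(1)$ and a matrix of Frobenius norm $O_P(n/p)$. Thus

$$
\|\mathbf P\mathbf K\mathbf P\|=O_P(1). \tag{2}
$$

In particular, with probability tending to one, (1) has the unique solution $\boldsymbol\alpha=(\mathbf P\mathbf K\mathbf P+n\mathbf I/\gamma)^{-1}\mathbf P\mathbf y$.

## 3. ASYMPTOTIC RESULTS

### 3.1. The optimal error

Define the *effective sample size* $N\in((n-p)_+,n]$ by

$$
N\,(N+p-n)\,\big(1+p\phi^2+q^2N\big)=np, \tag{3}
$$

and put $L=1+q^2N$. On this interval the left side of (3) increases from $0$ to at least $np$, so $N$ exists and is unique.

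**Theorem 1 (Optimal labels).** *Under (A1)–(A3),*
$$-\log P_e^\star\ \asymp_P\ L=1+q^2N.$$

For a fixed kernel, $q\asymp1$ and $n\asymp p$, solving (3) gives the following orders for $L$.

| Kernel | Window $W$ | $n\le p-W$ | $\lvert n-p\rvert\le W$ | $n\ge p+W$ |
|---|---|---|---|---|
| $f'(\tau)\neq0$ | $p^{1/2}$ | $p/(p-n)$ | $p^{1/2}$ | $n-p$ |
| $f'(\tau)=0$ | $p^{2/3}$ | $p/\sqrt{p-n}$ | $p^{2/3}$ | $n-p$ |

The proof has two steps: we evaluate the exponent of an arbitrary weight vector, and then we maximize it. For nonzero $\boldsymbol\alpha\perp\mathbf 1$, set

$$
\beta=\mathbf u^\mathsf T\boldsymbol\alpha,\qquad \mathbf v=\mathbf X\boldsymbol\alpha/\sqrt p,\qquad \mathbf w=\mathbf X(\boldsymbol\omega\circ\boldsymbol\alpha),
$$

$$
\sigma=\|\boldsymbol\alpha\|+|\beta|+\|\mathbf w\|,\qquad \kappa=\|\boldsymbol\alpha\|_\infty+\|\mathbf v\|,
$$

$$
\mathcal E(\boldsymbol\alpha)=\min\left\{\frac{(\mathbf d^\mathsf T\boldsymbol\alpha)_+^2}{\sigma^2},\ \frac{(\mathbf d^\mathsf T\boldsymbol\alpha)_+}{\kappa}\right\}.
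$$

**Theorem 2 (Arbitrary labels).** *Under (A1)–(A3), with probability tending to one, all nonzero $\boldsymbol\alpha\perp\mathbf 1$ satisfy*
$$c\,(1+\mathcal E(\boldsymbol\alpha))\le-\log P_e(\boldsymbol\alpha)\le C\,(1+\mathcal E(\boldsymbol\alpha)).$$

The quantity $\mathcal E$ replaces the Rayleigh quotient of [1], whose rank-one variance corresponds to $\beta$. The vector $\mathbf w$ produces a linear noise. The vector $\mathbf v$ produces a product of two nearly Gaussian variables, which has an exponential tail. Both can be suppressed once $\mathbf X$ has a null space, and this causes the transition.

The two-scale form of $\mathcal E$ is familiar from Gaussian chaoses [12]. Here, however, the score need not be a polynomial, and one-sided deviations are required. We use Gaussian Lipschitz concentration, Bernstein's inequality and the norm bound for Gaussian matrices [13] without further comment.

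### 3.2. Expansion of the score

**Lemma 1.** *Let $H_{ij}=(\mathbf x_i^\mathsf T\mathbf x_j/p)^2$ and $\tilde d_i=\mathbf x_i^\mathsf T\boldsymbol\Delta\mathbf x_i/p$. With probability tending to one,*

$$
\|\mathbf X\|\le C\sqrt p,\qquad \sum_iu_i^6\le Cp,\qquad \|\tilde{\mathbf d}-\mathbf J\boldsymbol\delta\|\le C,
$$
$$
c\mathbf I\preceq\mathbf H\preceq C\mathbf I,\qquad \max_i\sum_{j\ne i}H_{ij}^2\le C/p.
$$

*Proof.* The first bound is standard, and the next two follow from Chebyshev's inequality.

Write $\mathbf C_{(i)}$ for the covariance of $\mathbf x_i$. The matrix $\Theta_{ij}=\operatorname{tr}(\mathbf C_{(i)}\mathbf C_{(j)})/p^2$ is positive semidefinite with entries $O(1/p)$. Also $H_{ii}\to\tau^2/4$ uniformly in $i$. It therefore suffices to show that the off-diagonal part $\mathbf V$ of $\mathbf H-\boldsymbol\Theta$ has norm $o_P(1)$.

The entries of $\mathbf V$ are $O(1/p)$ in $L^4$. For $i\ne l$, the products $V_{ij}V_{jl}$ with $j\ne i,l$ are independent given $\mathbf x_i,\mathbf x_l$. Their conditional means are

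$$
\frac{2(\mathbf x_i^\mathsf T\mathbf C_{(j)}\mathbf x_l)^2}{p^4}+\Big(\frac{\mathbf x_i^\mathsf T\mathbf C_{(j)}\mathbf x_i}{p^2}-\Theta_{ij}\Big)\Big(\frac{\mathbf x_l^\mathsf T\mathbf C_{(j)}\mathbf x_l}{p^2}-\Theta_{jl}\Big),
$$

which are $O(p^{-3})$ in $L^2$. Hence $\mathbb E(\mathbf V^2)_{il}^2=O(p^{-3})$, while $\mathbb E(\mathbf V^2)_{ii}^2=O(p^{-2})$. This gives $\mathbb E\|\mathbf V\|^4\le\mathbb E\|\mathbf V^2\|_F^2=O(1/p)$.

Finally, condition on the matrix $\mathbf X_{-i}$ of the other samples, with $\|\mathbf X_{-i}\|\le C\sqrt p$. The map $\mathbf x_i\mapsto\|\mathbf X_{-i}^\mathsf T\mathbf x_i\|_4$ has mean $O(p^{3/4})$ and Lipschitz constant $O(\sqrt p)$. It exceeds $Cp^{3/4}$ with probability at most $e^{-c\sqrt p}$. A union bound gives the last claim. ∎

Until the end of Section 3.3, $\mathbf X$ is fixed and satisfies Lemma 1, and probabilities refer to the test point $\mathbf x$. Put

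$$
r=\frac{\|\mathbf x\|^2}p-\frac\tau2,\qquad \mathbf s=\frac{\mathbf X^\mathsf T\mathbf x}{\sqrt p},\qquad z_i=u_i-2s_i,
$$

so that $\|\mathbf x-\mathbf x_i\|^2/p=\tau+r+z_i/\sqrt p$. Consider the rescaled score

$$G=p(g-b)-\sqrt p\,\phi\beta-\frac\chi2\sum_i\alpha_iu_i^2$$

and the set $\mathcal D=\{|r|\le\varepsilon,\ \|\mathbf s\|_\infty\le\varepsilon\sqrt p/3\}$. Since $\sum_i\alpha_i=0$, on $\mathcal D$ we have the exact identity

$$
G=\rho\,(\beta-2\mathbf v^\mathsf T\mathbf x)-2\mathbf w^\mathsf T\mathbf x+R,\qquad R=\sum_i\alpha_iF_i(r,s_i), \tag{4}
$$

where $\rho=\sqrt p\,(f'(\tau+r)-\phi)=\sqrt p\,r\,(\chi+O(|r|))$ and

$$
F_i=p\big[f(\tau+r+z_i/\sqrt p)-f(\tau+r)\big]-\sqrt p\,f'(\tau+r)z_i+2\chi u_is_i-\tfrac\chi2u_i^2 .
$$

Taylor's formula and $|u_i|\le Cp^{1/6}$ give

$$
|F_i-2\chi s_i^2|\le C\big(|r|z_i^2+|z_i|^3/\sqrt p\big), \tag{5}
$$
$$
|\partial_{s_i}F_i|\le C(|s_i|+|r||u_i|+1),\qquad |\partial_rF_i|\le Cz_i^2. \tag{6}
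$$

Let $\mathbf B=p^{-1}\sum_i\alpha_i\mathbf x_i\mathbf x_i^\mathsf T$, so that $\sum_i\alpha_is_i^2=\mathbf x^\mathsf T\mathbf B\mathbf x$. Let $m(\boldsymbol\Sigma)=2\chi\operatorname{tr}(\mathbf B\boldsymbol\Sigma)$ and $m_j=m(\mathbf C_{T_j})$. By Lemma 1,

$$
\|\mathbf B\|_F^2=\boldsymbol\alpha^\mathsf T\mathbf H\boldsymbol\alpha\asymp\|\boldsymbol\alpha\|^2,\qquad \|\mathbf B\|\le C\|\boldsymbol\alpha\|_\infty,\qquad \operatorname{tr}\mathbf B=\beta/\sqrt p, \tag{7}
$$
$$
m_2-m_1=2\chi\,\mathbf d^\mathsf T\boldsymbol\alpha+O(\|\boldsymbol\alpha\|). \tag{8}
$$

**Lemma 2.** *Let $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ obeys bounds as in (A2), and let $1\le\eta\le c\sqrt p$. With probability at least $1-e^{-\eta^2}$, we have $\mathbf x\in\mathcal D$ and*

$$
|R-m(\boldsymbol\Sigma)|\le C\big(\eta\|\boldsymbol\alpha\|+\eta^2\|\boldsymbol\alpha\|_\infty\big),\qquad |G-m(\boldsymbol\Sigma)|\le C(\eta\sigma+\eta^2\kappa).
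$$

*Proof.* Put $\nu=\|\boldsymbol\alpha\|+\eta\|\boldsymbol\alpha\|_\infty$. Let $\Omega$ be the convex set of pairs $(r,\mathbf s)$ with

$$
|r|\le C_0\eta/\sqrt p,\quad \|\mathbf s\|_\infty\le\varepsilon\sqrt p/3,\quad \|\mathbf s\|\le C_0\sqrt p,\quad \|\boldsymbol\alpha\circ\mathbf s\|\le C_0\nu .
$$

As a function of $\mathbf x$, the norm $\|\boldsymbol\alpha\circ\mathbf s\|$ has mean at most $C\|\boldsymbol\alpha\|$ and is $C\|\boldsymbol\alpha\|_\infty$-Lipschitz. So, for $C_0$ large and then $c$ small, the event $(r,\mathbf s)\in\Omega$ is contained in $\mathcal D$ and has probability at least $1-e^{-\eta^2}/4$. On $\Omega$, (6) gives

$$
\|\nabla_{\mathbf s}R\|\le C\big(\|\boldsymbol\alpha\circ\mathbf s\|+|r|\|\boldsymbol\alpha\|_\infty\|\mathbf u\|+\|\boldsymbol\alpha\|\big)\le C\nu,
$$
$$
|\partial_rR|\le C\big(\sqrt p\,\|\boldsymbol\alpha\|+\|\boldsymbol\alpha\circ\mathbf s\|\|\mathbf s\|\big)\le C\nu\sqrt p .
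$$

The map $\mathbf x\mapsto(\sqrt p\,r,\mathbf s)$ is $C$-Lipschitz on this event. Hence $R$ coincides there with a $C\nu$-Lipschitz function $\tilde R$ defined on all of $\mathbb R^p$.

To locate the mean of $\tilde R$, note that $\operatorname{Var}(\mathbf x^\mathsf T\mathbf B\mathbf x)\le C\|\boldsymbol\alpha\|^2$ and

$$
\mathbb E\sum_i|\alpha_i|\Big(|r|z_i^2+\frac{|z_i|^3}{\sqrt p}\Big)\le\frac C{\sqrt p}\sum_i|\alpha_i|(1+|u_i|^3)\le C\|\boldsymbol\alpha\|.
$$

By (5), $|\tilde R-m(\boldsymbol\Sigma)|\le C\nu$ with probability at least $1/2$. Gaussian concentration then gives $|\mathbb E\tilde R-m(\boldsymbol\Sigma)|\le C\nu$, and the first bound follows.

The second follows from (4). Indeed $|\rho|\le C\eta$ on $\Omega$, while $|\mathbf v^\mathsf T\mathbf x|\le C\eta\|\mathbf v\|$ and $|\mathbf w^\mathsf T\mathbf x|\le C\eta\|\mathbf w\|$ outside probability $e^{-\eta^2}/4$. ∎

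### 3.3. Proof of Theorem 2

*Upper bound on the error.* If $\mathcal E$ is below a large constant, use $P_e\le1/2$. Otherwise take $\eta^2=c_0\mathcal E$ with $c_0$ small. Lemma 2 applies, since $\mathcal E\le\|\mathbf d\|^2\le Cp$. We have

$$\eta\sigma+\eta^2\kappa\le(\sqrt{c_0}+c_0)\,\mathbf d^\mathsf T\boldsymbol\alpha,$$

and (8) gives $m_2-m_1\ge\chi\,\mathbf d^\mathsf T\boldsymbol\alpha$. Every threshold for $G$ in the middle third of $[m_1,m_2]$ therefore has error at most $e^{-c_0\mathcal E}$.

*Lower bound on the error.* We use a change of measure. Suppose a set $S$ has probability at least $1/2$ under $\tilde{\mathbb P}=\mathcal N(\mathbf h,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ bounded. The inequality $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_j)\ge-\tilde{\mathbb P}(S)\log\mathbb P_j(S)-\log2$ gives

$$
-\log\mathbb P_j(S)\le C\big(1+\|\mathbf h\|^2+\|\boldsymbol\Sigma-\mathbf C_{T_j}\|_F^2\big). \tag{9}
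$$

Applying this to the region assigned to $T_2$ shows that every classifier satisfies

$$
-\log(\text{error})\le C(1+\|\boldsymbol\Delta\|_F^2)\le Cp. \tag{10}
$$

Suppose that $-\log P_e/(1+\mathcal E)\to\infty$ along some sequence of dimensions, training sets satisfying Lemma 1, and weights. Choose $\eta$ with $1+\mathcal E\ll\eta^2\ll-\log P_e$. By (10), $1\ll\eta\ll\sqrt p$. Rescale $\boldsymbol\alpha$ so that $\sigma+\eta\kappa=1$. Then

$$(\mathbf d^\mathsf T\boldsymbol\alpha)_+\le\max(\sigma\sqrt{\mathcal E},\kappa\mathcal E)=o(\eta),$$

so $m_2\le m_1+o(\eta)$. We shall prove that, along a subsequence,

$$
\mathbb P_1(G>m_1+c\eta)\ge e^{-C\eta^2}\quad\text{or}\quad \mathbb P_2(G<m_2-c\eta)\ge e^{-C\eta^2}. \tag{11}
$$

This yields a contradiction. Under the first alternative, a threshold below $m_1+c\eta$ has error at least $e^{-C\eta^2}/2$. Any larger threshold misclassifies most of $T_2$, because $G=m_2+O_P(1)$ under $\mathbb P_2$ by Lemma 2. The second alternative is symmetric.

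After passing to a subsequence, one of three cases holds.

**Case 1: $\eta\|\boldsymbol\alpha\|_\infty\ge c$.** Suppose $\alpha_i=\|\boldsymbol\alpha\|_\infty$. A negative extreme weight is treated in the same way under $\mathbb P_2$. Take $\mathbf x=\mathbf x^0+\mathbf h$, where $\mathbf x^0\sim\mathbb P_1$ and $\mathbf h=\pm\eta\mathbf x_i/\sqrt p$, with the sign chosen so that $\mathbf w^\mathsf T\mathbf h\le0$.

Then $\mathbf x\in\mathcal D$ with probability tending to one. Moreover $\sqrt p\,r=O_P(1+\eta^2/\sqrt p)=o_P(\eta)$ and $\mathbf v^\mathsf T\mathbf x=O_P(1)$. By (4), $G\ge R-o_P(\eta)$.

The shift $\mathbf h$ changes $\mathbf z$ by a vector of norm $O(\eta)$. By (5),

$$
|R-2\chi\mathbf x^\mathsf T\mathbf B\mathbf x|\le O_P(1+\sqrt p\,|r|)+C\|\boldsymbol\alpha\|_\infty\big(|r|\eta^2+\eta^3/\sqrt p\big)=o_P(\eta).
$$

Since $\|\mathbf B\mathbf h\|\le C$, we also have $2\chi\mathbf x^\mathsf T\mathbf B\mathbf x=m_1+2\chi\mathbf h^\mathsf T\mathbf B\mathbf h+O_P(1)$. Finally, Lemma 1 gives

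$$
\mathbf h^\mathsf T\mathbf B\mathbf h=\eta^2(\mathbf H\boldsymbol\alpha)_i\ge\eta^2(c\,\alpha_i-C/\sqrt p)\ge c\eta.
$$

Now (9) gives (11).

**Case 2: $\eta\|\boldsymbol\alpha\|_\infty\to0$ and $\|\boldsymbol\alpha\|\ge c$.** Take $\boldsymbol\Sigma=\mathbf C_{T_1}+\eta\mathbf B$. By (7), it obeys bounds as in (A2), $\|\boldsymbol\Sigma-\mathbf C_{T_1}\|_F\le C\eta$, and

$$m(\boldsymbol\Sigma)=m_1+2\chi\eta\|\mathbf B\|_F^2\ge m_1+c\eta.$$

Lemma 2 gives $G=m(\boldsymbol\Sigma)+O_P(1)$ under $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and (9) applies again.

**Case 3: $\eta\|\boldsymbol\alpha\|_\infty\to0$ and $\|\boldsymbol\alpha\|\to0$.** Now $|\beta|+\|\mathbf w\|+\eta\|\mathbf v\|\to1$. For $\varsigma\in\{-1,0,1\}$ and a unit vector $\mathbf h$, take

$$
\mathbf x=\Big(1+\frac{\varsigma\eta}{\chi\tau\sqrt p}\Big)\mathbf x^0+\eta\mathbf h,\qquad \mathbf x^0\sim\mathbb P_1 .
$$

Then $\mathbf x\in\mathcal D$ with probability tending to one, $\rho=\varsigma\eta+o_P(\eta)$, and

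$$
(G-R)/\eta=\varsigma\beta-2(\varsigma\eta\mathbf v+\mathbf w)^\mathsf T\mathbf h+o_P(1).
$$

Choose $\mathbf h$ to maximize the deterministic part. Its value is $2\|\mathbf w\|$ for $\varsigma=0$, and at least $|\beta|+2\eta\|\mathbf v\|-2\|\mathbf w\|$ for a suitable $\varsigma=\pm1$. One of these two values is at least $1/3-o(1)$. By (9),

$$\mathbb P_1(\mathbf x\in\mathcal D,\ G-R\ge\eta/4)\ge e^{-C_1\eta^2}.$$

Lemma 2 at level $\eta\sqrt{C_1+1}$ shows that $R=m_1+o(\eta)$ outside $\mathbb P_1$-probability $e^{-(C_1+1)\eta^2}$. Subtracting the two probabilities proves (11). ∎

### 3.4. Proof of Theorem 1

By Theorem 2, we must show that $1+\sup\mathcal E\asymp_PL$. Probabilities now refer to $\mathbf X$. Put $\lambda=p/(p\phi^2+L)$. Then $\lambda\ge c$, and (3) reads $N(N+p-n)=n\lambda$.

Let $\mathbf D$ be diagonal with entries $D_i=1+|u_i|$. For either choice $\mathbf Y=\mathbf X\mathbf D^{\pm1}$, set

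$$\mathbf A=\mathbf I+\mathbf Y^\mathsf T\mathbf Y/\lambda,\qquad \boldsymbol\Pi=\mathbf A^{-1}.$$

Let $\mathcal F$ be the $\sigma$-field generated by the matrices $\mathbf x_i\mathbf x_i^\mathsf T$. Given $\mathcal F$, the samples have independent uniform signs, which conjugate $\boldsymbol\Pi$ by a diagonal sign matrix. Since $\boldsymbol\Pi^2\preceq\boldsymbol\Pi$, all $\mathcal F$-measurable vectors $\mathbf e,\mathbf e'$ satisfy

$$
\begin{aligned}
\mathbb E[\mathbf e^\mathsf T\boldsymbol\Pi\mathbf e'\mid\mathcal F]&=\sum_i\Pi_{ii}e_ie_i',\\
\operatorname{Var}[\mathbf e^\mathsf T\boldsymbol\Pi\mathbf e'\mid\mathcal F]&\le2\|\mathbf e'\|_\infty^2\sum_i\Pi_{ii}e_i^2 .
\end{aligned}\tag{12}
$$

**Lemma 3.** *There is a random $\vartheta>0$ such that $n\vartheta\asymp_PN$ and, for all $i$,*
$$\mathbb E\big[D_i^4\,(\Pi_{ii}/\vartheta+\vartheta/\Pi_{ii})\big]\le C.$$

*Proof.* Let $M=\operatorname{tr}(\mathbf I+\mathbf Y\mathbf Y^\mathsf T/\lambda)^{-1}=\operatorname{tr}\boldsymbol\Pi+p-n$ and $\vartheta=\lambda/(\lambda+M)$. Let $\mathbf S_i=(\mathbf I+\mathbf Y_{-i}\mathbf Y_{-i}^\mathsf T/\lambda)^{-1}$ and $M_i=\operatorname{tr}\mathbf S_i$. As $M\le M_i\le M+1$, we have $\vartheta_i:=\lambda/(\lambda+M_i)\asymp\vartheta$. Schur's formula gives

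$$
\Pi_{ii}^{-1}=1+D_i^{\pm2}Z_i,\qquad Z_i=\mathbf x_i^\mathsf T\mathbf S_i\mathbf x_i/\lambda .
$$

Write $\mathbb E_i$ for expectation over $\mathbf x_i$. Gaussian moments give $\mathbb E_i(1+Z_i)^2\le C\vartheta_i^{-2}$.

For the negative moment, use $1+xy\ge(1+x)^y$ for $x\ge0$ and $y\in[0,1]$. Since $\mathbf 0\preceq\mathbf S_i\preceq\mathbf I$,

$$\mathbb E_ie^{-tZ_i}\le\det(\mathbf I+ct\,\mathbf S_i/\lambda)^{-1/2}\le(1+ct/\lambda)^{-M_i/2}.$$

Decrease $c$ so that $\lambda/c\ge4$. Since $e^{-t}\le(1+ct/\lambda)^{-\lambda/c}$,

$$
\mathbb E_i(1+Z_i)^{-2}=\int_0^\infty te^{-t}\,\mathbb E_ie^{-tZ_i}\,dt\le\int_0^\infty\frac{t\,dt}{(1+ct/\lambda)^{M_i/2+\lambda/c}}\le C\vartheta_i^2 .
$$

The product $\Pi_{ii}(1+Z_i)$ lies in $[D_i^{-2},D_i^2]$, so Cauchy–Schwarz yields the moment bound.

This bound and the inequality between arithmetic and harmonic means give $\operatorname{tr}\boldsymbol\Pi\asymp_Pn\vartheta$. Equivalently, $\psi(\operatorname{tr}\boldsymbol\Pi)\asymp_Pn\lambda$, where $\psi(x)=x(\lambda+x+p-n)$. Also $\psi(N)=(N+n)\lambda\asymp n\lambda$. Both $N$ and $\operatorname{tr}\boldsymbol\Pi$ exceed $(n-p)_+$, beyond which $\psi(x)/x$ is positive and increasing. Hence $\operatorname{tr}\boldsymbol\Pi\asymp_PN$. ∎

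Controlling $\kappa$ requires weights with no large entry, which the next lemma provides. Projecting a Gaussian vector onto a cube is an idea from Rothvoss's work on discrepancy [14]. The use of Stein's identity for such projections follows [15].

**Lemma 4.** *Let $\mathbf A\succeq\mathbf I$ and $\mathbf e$ be deterministic, let $\boldsymbol\Pi=\mathbf A^{-1}$, and let $\boldsymbol\epsilon$ have independent uniform signs. For every $T>0$,*

$$
\mathbb E\min_{\|\mathbf a\|_\infty\le T}\|\boldsymbol\Pi(\boldsymbol\epsilon\circ\mathbf e)-\mathbf a\|_{\mathbf A}^2\le C\,\frac{\|\mathbf e\|_\infty^2}{T^2}\sum_i\Pi_{ii}e_i^2 .
$$

*Proof.* By continuity, assume all $e_i\ne0$. The squared distance to a convex set is convex. By Jensen's inequality, conditionally on the signs, we may replace $\boldsymbol\epsilon\circ\mathbf e$ by $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$, where $\boldsymbol\Gamma=\frac\pi2\operatorname{diag}(e_i^2)$.

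The minimizer $\mathbf a(\mathbf g)$ is Lipschitz and satisfies $\|\mathbf a\|_{\mathbf A}\le\|\boldsymbol\Pi\mathbf g\|_{\mathbf A}$. With $S=\{i:|a_i|=T\}$, it follows that

$$T^2\,\mathbb E|S|\le\mathbb E\|\mathbf a\|_{\mathbf A}^2\le\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Pi).$$

The free coordinates satisfy $(\mathbf A\mathbf a)_{S^c}=\mathbf g_{S^c}$. Thus, almost everywhere, the Jacobian of $\mathbf a$ is $(\mathbf A_{S^cS^c})^{-1}$ padded with zeros. This matrix equals $\boldsymbol\Pi-\boldsymbol\Pi_{\cdot S}\boldsymbol\Pi_{SS}^{-1}\boldsymbol\Pi_{S\cdot}$, where the subtracted matrix has rank $|S|$ and lies between $\mathbf 0$ and $\mathbf I$. Gaussian integration by parts gives

$$\mathbb E\,\mathbf g^\mathsf T\mathbf a\ge\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Pi)-\|\boldsymbol\Gamma\|\,\mathbb E|S|.$$

Expanding the square, we obtain

$$\mathbb E\|\boldsymbol\Pi\mathbf g-\mathbf a\|_{\mathbf A}^2\le2\|\boldsymbol\Gamma\|\,\mathbb E|S|\le2\|\boldsymbol\Gamma\|\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Pi)/T^2.\qquad∎$$

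**No labels do better than $L$.** Take $\mathbf Y=\mathbf X\mathbf D$. Put $\theta=\sqrt{L/p}$, $\mu=(\phi^2+\theta^2)^{1/2}=\lambda^{-1/2}$ and $\mu_i=(\omega_i^2+\theta^2)^{1/2}$. Since

$$|\mu_i-\mu|\le\chi|u_i|/\sqrt p\le\chi|u_i|\min(\mu,\mu_i),$$

both $\mu_i/\mu$ and $\mu/\mu_i$ are at most $CD_i$. Define

$$
a_i=\frac{\omega_i\alpha_i}{\mu D_i},\quad a_i'=\frac{\theta\alpha_i}{\mu D_i},\quad e_i=\frac{\mu D_i\omega_id_i}{\mu_i^2},\quad e_i'=\frac{\mu D_i\theta d_i}{\mu_i^2}.
$$

Then $\mathbf d^\mathsf T\boldsymbol\alpha=\mathbf e^\mathsf T\mathbf a+\mathbf e'^{\mathsf T}\mathbf a'$, and

$$
\|\mathbf a\|_{\mathbf A}^2\le C\|\boldsymbol\alpha\|^2+\|\mathbf w\|^2,\qquad \|\mathbf a'\|_{\mathbf A}^2\le\|\boldsymbol\alpha\|^2+L\|\mathbf v\|^2 .
$$

The vectors $\mathbf e,\mathbf e'$ are $\mathcal F$-measurable, do not depend on $\boldsymbol\alpha$, and have entries bounded by $CD_i^2|d_i|$. By (12) and Lemma 3, $\|\mathbf e\|_{\boldsymbol\Pi}^2+\|\mathbf e'\|_{\boldsymbol\Pi}^2=O_P(q^2N)$. Cauchy–Schwarz now gives, uniformly in $\boldsymbol\alpha$,

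$$\mathbf d^\mathsf T\boldsymbol\alpha\le O_P(1)\,(\sqrt L\,\sigma+L\kappa).$$

Hence $\sup\mathcal E=O_P(L)$.

**Some labels attain $L$.** There is nothing to prove when $L$ is bounded. Passing to subsequences, assume $q^2N\to\infty$. Take $\mathbf Y=\mathbf X\mathbf D^{-1}$ and

$$\mathbf E=[\mathbf e^1,\mathbf e^2,\mathbf e^3]=\mathbf D^{-1}[\mathbf 1,\ \mathbf u,\ \mathbf d/q].$$

We first show that $\mathbf E^\mathsf T\boldsymbol\Pi\mathbf E/N$ and its inverse are $O_P(1)$. Row $i$ of $\mathbf E$ has squared norm at most $1+d_i^2/q^2$. These bounds sum to $2n$, and each is $O(q^{-2})$. By Lemma 3, $\sum_i\Pi_{ii}(e_i^l)^2=O_P(N)$ for $l=1,2,3$. The variances in (12) are therefore $O_P(N/q^2)=o_P(N^2)$. With $\boldsymbol\zeta_i=(1,u_i,d_i/q)^\mathsf T$,

$$
\mathbf E^\mathsf T\boldsymbol\Pi\mathbf E=\sum_i\Pi_{ii}D_i^{-2}\boldsymbol\zeta_i\boldsymbol\zeta_i^\mathsf T+o_P(N)=O_P(N). \tag{13}
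$$

The vectors $\mathbf 1$ and $\mathbf d/q$ are orthogonal with norm $\sqrt n$, while $|\mathbb Eu_i|\le C$ and $\operatorname{Var}u_i\ge c$. So $n^{-1}\sum_i\mathbb E\boldsymbol\zeta_i\boldsymbol\zeta_i^\mathsf T\succeq c\mathbf I$. By Chebyshev's inequality, the same holds without the expectation, with a smaller $c$ and probability tending to one.

Given $\epsilon_0>0$, call $i$ bad if $\Pi_{ii}D_i^{-2}<\epsilon_0\vartheta$. By Lemma 3 this has probability at most $C\epsilon_0$, so

$$n^{-1}\,\mathbb E\sum_{i\text{ bad}}\|\boldsymbol\zeta_i\|^2\le C\sqrt{\epsilon_0}.$$

With probability at least $1-C\sqrt{\epsilon_0}-o(1)$, the sum in (13) thus dominates $c\epsilon_0n\vartheta\,\mathbf I$. This proves the claim on the inverse.

Let $\Lambda\to\infty$ be any deterministic sequence. Apply Lemma 4 conditionally on $\mathcal F$, with $T=\Lambda/q$. This is legitimate because the cube is invariant under sign changes. We obtain a matrix $\mathbf U=[\mathbf a^1,\mathbf a^2,\mathbf a^3]$ with entries bounded by $\Lambda/q$ and $\|\mathbf a^l-\boldsymbol\Pi\mathbf e^l\|_{\mathbf A}=o_P(\sqrt N)$. Hence $\mathbf E^\mathsf T\mathbf U=\mathbf E^\mathsf T\boldsymbol\Pi\mathbf E+o_P(N)$. Set

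$$
\mathbf a=N\,\mathbf U(\mathbf E^\mathsf T\mathbf U)^{-1}(0,0,1)^\mathsf T,\qquad \boldsymbol\alpha=\mathbf D^{-1}\mathbf a .
$$

Then $\mathbf 1^\mathsf T\boldsymbol\alpha=\beta=0$ and $\mathbf d^\mathsf T\boldsymbol\alpha=qN$. Moreover $\|\mathbf a\|_{\mathbf A}=O_P(\sqrt N)$ and $\|\boldsymbol\alpha\|_\infty=O_P(\Lambda/q)$. Since $\|\mathbf X\boldsymbol\alpha\|\le\sqrt\lambda\,\|\mathbf a\|_{\mathbf A}$,

$$
\|\mathbf w\|\le|\phi|\|\mathbf X\boldsymbol\alpha\|+C\|\mathbf u\circ\boldsymbol\alpha\|\le C\|\mathbf a\|_{\mathbf A},\qquad \|\mathbf v\|\le\|\mathbf a\|_{\mathbf A}/\sqrt L .
$$

Thus $\sigma=O_P(\sqrt N)$ and $\kappa=O_P(\Lambda/q)$, which gives $q^2N/\sup\mathcal E=O_P(\Lambda)$. As $\Lambda$ may diverge arbitrarily slowly, this ratio is $O_P(1)$. Theorem 1 is proved. ∎

## 4. APPLICATION TO LABEL STRATEGIES

Assumptions (A1)–(A3) remain in force.

### 4.1. One label per class

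For $\mathbf y=\mathbf J\boldsymbol\ell$, the quotient (15) of [1] is proportional to

$$
\left(t_{T_2}-t_{T_1}+2\,\frac{\boldsymbol\ell^\mathsf T\mathbf P_c\boldsymbol\delta}{\boldsymbol\ell^\mathsf T\mathbf P_c\mathbf t}\right)^2 .
$$

It is unbounded when $\mathbf 1,\mathbf t,\boldsymbol\delta$ are linearly independent. The pseudo-inverse formula of [1] returns $\boldsymbol\ell\propto\mathbf t$, up to an additive constant, which is then not a maximizer.

**Corollary 1.** *Let $f$ be fixed and $n\asymp p$. Assume that each $n_a/n$ has a positive limit, that $\boldsymbol\delta\to\bar{\boldsymbol\delta}$, and that $\mathbf t\to\bar{\mathbf t}$ with $\bar{\mathbf t}$ nonconstant.*

*(a) If $\phi=0$ and $\bar{\boldsymbol\delta}\notin\operatorname{span}(\mathbf 1,\bar{\mathbf t})$, the best class labels have $-\log P_e\asymp_P\sqrt p$. This order is attained by*
$$\boldsymbol\ell=\boldsymbol\delta-\frac{\mathbf t^\mathsf T\mathbf P_c\boldsymbol\delta}{\mathbf t^\mathsf T\mathbf P_c\mathbf t}\,\mathbf t,$$
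*whereas $\boldsymbol\ell\propto\mathbf t$ has $-\log P_e=O_P(1)$.*

*(b) If $\phi\ne0$, or if $\boldsymbol\delta\in\operatorname{span}(\mathbf 1,\mathbf t)$ for all $p$, the best class labels have $-\log P_e=O_P(1)$.*

*Proof.* Constant labels give error $1/2$. Otherwise, by (2), we may rescale $\boldsymbol\alpha$ so that it lies within $O_P(1/n)$ of the unit vector $\bar{\mathbf y}=\mathbf P\mathbf y/\|\mathbf P\mathbf y\|$, which is constant on classes. The $k$ vectors $n_a^{-1/2}\sum_{i\in\mathcal C_a}\mathbf x_i$ are independent Gaussians, asymptotically orthogonal, with norms of order $\sqrt p$. Hence, uniformly in $\boldsymbol\ell$,

$$
\kappa\asymp_P\|\mathbf v\|\asymp_P1,\qquad \|\mathbf w\|=|\phi|\sqrt p\,\|\mathbf v\|+O_P(1),
$$
$$
\beta=\bar{\mathbf y}^\mathsf T\mathbf J\mathbf t+O_P(1),\qquad \mathbf d^\mathsf T\boldsymbol\alpha=\bar{\mathbf y}^\mathsf T\mathbf J\boldsymbol\delta+o_P(1)=O_P(\sqrt p).
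$$

So $\mathcal E=O_P(\sqrt p)$ for all class labels. The labels displayed in (a) have $\sigma=O_P(1)$ and $\mathbf d^\mathsf T\boldsymbol\alpha\asymp_P\sqrt p$, and attain this order. If $\phi\ne0$ or $\boldsymbol\ell\propto\mathbf t$, then $\sigma\asymp_P\sqrt p$. If $\boldsymbol\delta\in\operatorname{span}(\mathbf 1,\mathbf t)$, then $|\mathbf d^\mathsf T\boldsymbol\alpha|\le C|\beta|+O_P(1)$. In these last cases $\mathcal E=O_P(1)$, and Theorem 2 concludes. ∎

Class labels therefore show no transition at $n=p$ in the order of the exponent.

### 4.2. Labels computed from data

Given $\tau$, the only unknown in $\mathcal E$ is $\boldsymbol\delta$. Take additional independent samples $\mathbf x^{(1)}\sim\mathbb P_1$ and $\mathbf x^{(2)}\sim\mathbb P_2$. For each nonempty class, set

$$
\hat\delta_a=\frac1{n_ap}\sum_{i\in\mathcal C_a}\Big[(\mathbf x_i^\mathsf T\mathbf x^{(2)})^2-(\mathbf x_i^\mathsf T\mathbf x^{(1)})^2\Big].
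$$

Let $\hat{\mathcal E}$ be $\mathcal E$ with $\hat{\mathbf d}=\mathbf P\mathbf J\hat{\boldsymbol\delta}$ in place of $\mathbf d$, and let $\hat{\boldsymbol\alpha}\perp\mathbf 1$ maximize it. Under the normalization $\hat{\mathbf d}^\mathsf T\boldsymbol\alpha=1$, the condition $\hat{\mathcal E}\ge\eta^2$ reads $\sigma\le1/\eta$ and $\kappa\le1/\eta^2$. These constraints are convex, so $\hat{\boldsymbol\alpha}$ can be found by bisection on $\eta$.

Use the labels $(\mathbf K+n\mathbf I/\gamma)\hat{\boldsymbol\alpha}$. As threshold, use the average score of a second independent pair of target samples, one from each class.

**Corollary 2.** *If $L\to\infty$, this classifier satisfies $-\log(\text{error})\asymp_PL$.*

*Proof.* The estimator $\hat\delta_a$ is unbiased, with variance $O(1/n_a+1/p)$. So $\|\hat{\mathbf d}-\mathbf d\|=O_P(1)$, and $|(\hat{\mathbf d}-\mathbf d)^\mathsf T\boldsymbol\alpha|\le O_P(1)\,\sigma$ uniformly in $\boldsymbol\alpha$. It follows that $1+\hat{\mathcal E}\asymp_P1+\mathcal E$ uniformly, whence $\mathcal E(\hat{\boldsymbol\alpha})\asymp_PL$.

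By Lemma 2 and $\kappa\le C\sigma$, the threshold for $G$ lies within $O_P(\sigma)=o_P(m_2-m_1)$ of $(m_1+m_2)/2$. The first part of Section 3.3 bounds the error from above, and Theorem 1 bounds it from below. ∎

### 4.3. Quality and quantity in two examples

*The toy model of [1].* Let $\mathbf C_{T_1}=\alpha_0\mathbf C_{S_1}+(1-\alpha_0)\mathbf C_{S_2}$ with $\alpha_0\in[0,1]$, and symmetrically for $T_2$. Assume $\|\mathbf C_{S_2}-\mathbf C_{S_1}\|_F^2\asymp p$ and $n_{S_1}\asymp n_{S_2}\asymp n$. Then $q\asymp|2\alpha_0-1|$. For $n\ge(1+c)p$, which includes the ratio $n=2p$ simulated in [1], Theorem 1 gives

$$
-\log P_e^\star\asymp_P1+p\,(2\alpha_0-1)^2\asymp1+\|\boldsymbol\Delta\|_F^2 .
$$

By (10), this is also the order of the exponent of the Bayes classifier, which knows both target covariances. The optimal error vanishes exactly when $\sqrt p\,|\alpha_0-1/2|\to\infty$. By contrast, the four covariances lie on a line, so under the hypotheses of Corollary 1 no class labels make the error vanish.

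*A source of pure noise.* Take a fixed Gaussian kernel and $p/2$ training samples with $q\asymp1$. Then $L\asymp1$, and no labels make the error vanish. Now add samples from $\mathcal N(\mathbf 0,\tau\mathbf I/2)$, which carry no information about $\boldsymbol\Delta$. Since $nq^2$ cannot decrease when samples are added, $q$ stays of order one. After adding $p/4$ of them, $L$ is still bounded. After adding $p$ of them, $L\asymp p$. Their role is to let the weights cancel the linear noise $\mathbf w$.

## 5. CONCLUDING REMARKS

Under (A1)–(A3), the best error exponent reachable through the labels has order $1+q^2N$. Quality enters through $q$, and quantity through an effective sample size $N$ that changes abruptly at $n=p$. For a fixed kernel of nonzero slope, $N$ is bounded when $\lim n/p<1$ and of order $p$ when $\lim n/p>1$. Reaching this optimum generally requires individual labels.

The results are asymptotic and give orders of exponents. They do not identify leading constants. Those constants, and the extension to the non-Gaussian models used for PolSAR data, remain open.
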